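# Spectral Unsupervised Parsing Without an Oracle Kernel in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

Parikh, Cohen and Xing (2014) parse a sentence by estimating the covariances between its word embeddings and fitting an additive tree metric. The tree changes from sentence to sentence, so data must be borrowed from other sentences. Their guarantee does this through an oracle kernel, which selects the word pairs whose *true* covariance is close to the one being estimated. If such pairs have frequency $\nu$, the corpus size scales as $\nu^{-2}$. A learner cannot evaluate this kernel.

We show that the oracle can be removed when the hidden vectors have enough dimensions. We assume that embeddings are centered linear images of independent sub-Gaussian variables, that the edge matrices are well conditioned, and that the hidden dimension $m$ is proportional to the embedding dimension. For a sentence of length $\ell$ whose tree has bounded depth (distance to the nearest leaves), and any fixed $\eta>0$, we prove the following.

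- A polynomial-time algorithm recovers the exact unrooted tree from **one observation of the sentence** and $O(m\nu^{-2-\eta}\log\ell)$ unannotated sentences. It needs $m\gtrsim\log(\ell/\nu)$ for Gaussian embeddings and $m\gtrsim\log^5(\ell/\nu)$ in general. It uses no tags, and the tree need not occur in the corpus.
- Every parser that sees only the words needs $m\gtrsim\log(1/\nu)$ in the worst case, even with an infinite corpus. In the Gaussian case this determines, up to a constant factor, the dimension at which the oracle becomes unnecessary.

Depth $h$ costs a factor $e^{O(h)}$ in dimension and corpus size, which is at most polynomial in $\ell$. We first reduce parsing to coarse covariance estimation. We then construct a computable kernel and analyze it.

## 1 The Model and Local Path Additivity

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The positive constants $C,c$ may change between lines and depend only on the constant $\kappa\ge2$ below.

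A sentence is generated by drawing a hidden descriptor $x$ from an arbitrary distribution, and then words $w_1,\dots,w_{\ell(x)}\in\mathbb R^p$ given $x$. The descriptor specifies the tree and all parameters, so two sentences with the same tags may have different trees. Put $\Sigma_x(j,k)=\mathbb E[w_jw_k^\top\mid x]$. The corpus consists of the words of $N$ independent sentences, independent also of the sentence to be parsed.

**Assumption 1 (every sentence).** Given $x$, the concatenated words are a linear image of finitely many independent variables with mean $0$, variance $1$ and sub-Gaussian norm at most $\kappa$. Moreover $\Sigma_x(j,j)\preceq I$.

The *Gaussian case* is the one in which all these variables are Gaussian. Bounded noise falls under the general case. Models with discrete one-hot hidden states are not covered in general.

**Assumption 2 (the sentence to be parsed).** Its $\ell\ge4$ words are the leaves of an unrooted tree $u(x)$ whose internal nodes have degree three. Each leaf $j$ has a $p\times m$ matrix $O_j$ with $m$ singular values in $[a,1]$. Each oriented internal edge $e$ has an $m\times m$ matrix $A_e$ with singular values in $[a,b]$, where $0<a\le b<1$. Reversing an edge transposes its matrix. If $e_1,\dots,e_r$ are the internal edges on the path from $j$ to $k\ne j$, then
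$$\Sigma_x(j,k)=O_jA_{e_1}\cdots A_{e_r}O_k^\top .$$

This is the covariance structure of a linear latent tree with whitened hidden vectors. It does not determine a root. As in Parikh et al. (2014), a rooted parse requires the top bracket to be supplied. We do not assume projectivity.

The tree has *depth at most $h$* if, after deleting any edge, each endpoint is within $h$ edges of a word on its own side. One can always take $h\le\log_2\ell$, and a right-branching tree of any length has $h=1$. Set
$$f=\log\frac1b,\qquad g=\log\frac1a,\qquad L=\Big\lceil\frac{(2h+3)g}{f}\Big\rceil+2,\qquad \epsilon_0=\frac{\min(f,1)\,a^L}{100}\sqrt{\frac mp}. \tag{1}$$

We combine the pseudo-determinant metric of Song et al. (2011) with the short quartets of Erdős et al. (1999). A *short quartet* consists of one leaf from each of the four subtrees around an internal edge, each as few edges from it as possible. Erdős et al. prove that if a set of correct quartet splits contains those of all short quartets, then its dyadic closure determines the tree, which can be computed in time $O(\ell^5)$.

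**Lemma 1.** *Suppose Assumption 2 holds with depth at most $h$. Given matrices with $\|\widehat\Sigma(j,k)-\Sigma_x(j,k)\|_F\le24\epsilon_0\sqrt p$ for all $j<k$, one can compute $u(x)$ in time $O(\ell^2p^3+\ell^5)$.*

*Proof.* Let $\Lambda_m$ denote the product of the top $m$ singular values. Polar decomposition of $O_j$ and $O_k$ gives
$$\Lambda_m(\Sigma_x(j,k))=\Lambda_m(O_j)\Lambda_m(O_k)\prod_i|\det A_{e_i}|.$$
Hence $\Delta(j,k)=-\frac1m\log\Lambda_m(\Sigma_x(j,k))$ is additive along paths. Internal edges have length in $[f,g]$ and leaf edges have length in $[0,g]$. Define
$$\widehat\Delta(j,k)=-\frac1m\sum_{i\le m}\log\max\{\sigma_i(\widehat\Sigma(j,k)),a^L\},$$
and let $\widetilde\Delta$ be the same expression with the true matrix. Mirsky's inequality $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$ gives
$$|\widehat\Delta-\widetilde\Delta|\le \frac{24\epsilon_0\sqrt p}{a^L\sqrt m}\le \frac f4 .$$

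For a path of $n$ edges, the top $m$ singular values lie in $[a^n,b^{n-2}]$. Thus $\widetilde\Delta=\Delta$ if $n\le L$, while $\widetilde\Delta\ge(L-1)f\ge(2h+3)g+f$ if $n>L$.

Keep the quartets whose six estimated distances are all at most $(2h+3)g+f/2$. In these quartets every estimate is within $f/4$ of $\Delta$. Among the three pairings of a quartet, the correct one has the smallest sum of true distances, by a margin of at least $2f$. The smallest estimated sum therefore gives the correct split. Paths within a short quartet have at most $2h+3$ edges, so every short quartet is kept. The theorem of Erdős et al. now applies. □

## 2 Theoretical Guarantees Without the Oracle

Draw a descriptor $x'$, and then draw $(j',k')$ uniformly from $[\ell(x')]^2$. Define
$$\nu_{j,k,x}(\gamma)=\Pr\big(\|\Sigma_{x'}(j',k')-\Sigma_x(j,k)\|_F\le\gamma\big),\qquad \nu_x(\gamma)=\min_{j,k}\nu_{j,k,x}(\gamma),$$
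where for $j=k$ the event also requires $j'=k'$. Apart from this convention, $\nu_x(\gamma)$ is the frequency defined by Parikh et al. (2014). Their oracle bound is of order $m^2\nu_x(\gamma)^{-2}$, up to conditioning and logarithmic factors.

Other guarantees for latent trees use many samples from one tree (Anandkumar et al., 2011; Mossel et al., 2013). Hsu et al. (2012) handle varying trees in restricted parsing models, and Parley et al. (2026) treat a family of random grammars of uniform depth. We leave the distribution over trees and parameters arbitrary.

Our estimation task is an empirical Bayes problem in the sense of Robbins (1956): estimate the covariance of one vector with the help of many other vectors. Diskin and Wiesel (2024) approach a related task with trained attention networks. The closest guarantees that we know concern mixtures.

- Diakonikolas et al. (2023) list-decode a Gaussian covariance of weight $\nu$ from $\widetilde O(d^2\nu^{-6})$ samples in dimension $d$, with relative Frobenius error $\widetilde O(\nu^{-4})$. Using that error in Lemma 1 would require dimension polynomial in $1/\nu$.
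- Anderson et al. (2024) cluster separated centered Gaussians in time polynomial in $d$ but superpolynomial in $1/\nu$.
- Kothari and Steinhardt (2017) use sum-of-squares programs of degree $O(t)$ to reduce the cost of a small weight to $\nu^{-1/t}$.
- Liu and Li (2022) use Hermite polynomials of high degree, without forming moment tensors, to separate components by their means.

The first three results also tolerate adversarial data, which ours does not. We borrow the $\nu^{-1/t}$ trade-off and the implicit use of high moments. The new ingredient is a kernel anchored at the query and recentered at the current estimate. It attains logarithmic dimension and nearly the oracle's exponent at the same time, with no separation assumption.

**The estimation problem.** Let $\mathcal C=\{S\in\mathbb R^{d\times d}:0\preceq S\preceq I\}$. Let $\Pi$ be the Frobenius projection onto $\mathcal C$, which clips eigenvalues to $[0,1]$. A *component* $\omega$ is the law of a vector $B_\omega\xi\in\mathbb R^d$, where $\xi$ has independent entries as in Assumption 1 and $S_\omega=B_\omega B_\omega^\top\in\mathcal C$.

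We observe a single query $v$ from a component with covariance $S$. We also observe independent samples $y$, each obtained by drawing $\omega$ from an arbitrary distribution $\pi$ and then drawing $y$ from $\omega$.

Part of $S$ may have been estimated already. To express this, let $\mathcal D$ be a known orthogonal projection on the symmetric matrices, and let a *hint* $D$ lie in its range. We use only $\mathcal D=0$ and the projection onto two diagonal blocks. Fix an accuracy $\epsilon\le1/2$.

- The hint is *valid* if $\|D-\mathcal DS\|_F\le\epsilon^2\sqrt d$.
- A component is a *neighbor* if $\|(\mathrm{Id}-\mathcal D)(S_\omega-S)\|_F\le\epsilon\sqrt d$.

**The kernel.** For a current estimate $M\in\mathcal C$, define $K_r(y)$ by
$$\cosh(s\,v^\top y)\,\exp\!\big(-\tfrac12s^2y^\top My\big)=\sum_{r\ge0}K_r(y)\frac{(s^2/2)^r}{r!}. \tag{2}$$
Thus $(2r-1)!!\,K_r(y)$ is the Hermite polynomial of degree $2r$ and variance $y^\top My$, evaluated at $v^\top y$. It can be computed by the usual three-term recurrence. Informally, its mean under $\omega$ behaves like $\langle S-M,S_\omega\rangle^r$, so it amplifies components that are aligned with the unknown error $S-M$.

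Fix $\nu,\eta\in(0,1]$, $\delta\in(0,1)$ and a large constant $C_0$. Put $\beta=C_0/\epsilon^2$. Let $t$ be the least even integer with $t\ge1+\eta\log(1/\nu)/(4\log\beta)$, and set
$$\alpha=(\nu\beta^{-t})^{1/(t-1)},\quad \tau=\alpha d,\quad H=\frac{1000(2\tau)^t}{\alpha},\quad T=\lceil2\alpha^{-2}\rceil,\quad N_0=\lceil Td(\beta/\alpha)^{2t}\rceil .$$

**Algorithm 1 (covariance of one vector).** Start from $M=0$ and perform $T$ iterations. In each, use $N_0$ fresh samples to form the average $\widehat P$ of $K_t(y)$ and the average $\widehat Q$ of $K_{t-1}(y)yy^\top$. Then apply the first rule whose condition holds.

1. *Repair.* If $\|\mathcal DM-D\|_F>3\epsilon^2\sqrt d$, set $M\leftarrow\Pi(M+D-\mathcal DM)$.
2. *Smooth.* If $\widehat P\ge H$, set $M\leftarrow\Pi(M+\alpha\tau\widehat Q/\widehat P)$.
3. *Shrink.* Otherwise set $M\leftarrow(1-\alpha)M$.

Make $\lceil8\log(2/\delta)\rceil$ such runs on disjoint samples. Return a result $\widehat S$ that is within Frobenius distance $8\epsilon\sqrt d$ of more than half of the results. If there is none, return $0$.

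**Lemma 2.** *Suppose the neighbors have $\pi$-mass at least $\nu$. Let $q=1$ in the Gaussian case and $q=5$ in general, and suppose*
$$d\ge\epsilon^{-C/\eta}\log^q\frac{2}{\nu\delta}.$$
*Then Algorithm 1 uses at most $\epsilon^{-C/\eta}d\,\nu^{-2-\eta}\log(2/\delta)$ samples and $O(d^2)$ operations per sample. The probability that the hint is valid and $\|\widehat S-S\|_F>12\epsilon\sqrt d$ is at most $\delta$. The hint may depend on $v$, provided the samples are independent of $(v,D)$.*

Running times count real arithmetic operations, with $O(d^3)$ charged for an eigendecomposition. Lemma 2 is proved in §3.

**Algorithm 2 (parser).** The inputs are the sentence, the corpus, and $m,a,b,h,\nu,\eta,\delta$. Every call to Algorithm 1 uses failure probability $\delta/\ell^2$.

1. Draw one uniform word from each sentence in the first half of the corpus. For each $j$, run Algorithm 1 on these samples with $v=w_j$, $\mathcal D=0$ and $\epsilon=\epsilon_0^2/12$. Call the result $\widehat\Sigma(j,j)$.
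2. From each sentence in the second half, draw a uniform pair $(j',k')$ and form $y=(w'_{j'},w'_{k'})/\sqrt2$. For each $j<k$, run Algorithm 1 on these samples with $v=(w_j,w_k)/\sqrt2$, $\epsilon=\epsilon_0$, the block-diagonal projection $\mathcal D$, and $D=\frac12\operatorname{diag}(\widehat\Sigma(j,j),\widehat\Sigma(k,k))$. Let $\widehat\Sigma(j,k)$ be twice the upper right block of the result.
3. Apply the procedure of Lemma 1.

**Theorem 1.** *Let Assumption 1 hold. Take $\epsilon_0$ from (1), and put $\gamma=\epsilon_0^2\sqrt p/12$ and $\Gamma=\epsilon_0^{-C/\eta}$. Let $q=1$ in the Gaussian case and $q=5$ in general. Fix any $x$ of length $\ell$ that satisfies Assumption 2 with depth at most $h$ and has $\nu_x(\gamma)\ge\nu$. If*
$$m\ge\Gamma\log^q\frac{\ell}{\nu\delta}\qquad\text{and}\qquad N\ge\frac{\Gamma\,p}{\nu^{2+\eta}}\log\frac\ell\delta,$$
*then Algorithm 2, given one draw of the words of $x$, returns $u(x)$ with probability at least $1-\delta$. It takes time $O(\ell^2Np^2+\ell^5)$. For fixed $a,b,\eta,\kappa$ and bounded $p/m$, we have $\Gamma=e^{O(h)}$.*

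*Proof.* All query and sample vectors have conditional covariance in $\mathcal C$. For pairs, this follows from $\Sigma_x(j,j)\preceq I$ and the factor $1/\sqrt2$. The hypotheses give the dimension and sample size that Lemma 2 requires in both stages.

In stage 1 we have $d=p$, and the neighbor radius is $\gamma$. Neighbors have mass at least $\nu_{j,j,x}(\gamma)\ge\nu$. A successful call therefore gives $\|\widehat\Sigma(j,j)-\Sigma_x(j,j)\|_F\le\epsilon_0^2\sqrt p$. If all these calls succeed, every hint in stage 2 is valid.

In stage 2 we have $d=2p$. A pair whose cross-covariance is within $\gamma$ of $\Sigma_x(j,k)$ is a neighbor, since $\gamma/\sqrt2\le\epsilon_0\sqrt d$. Neighbors again have mass at least $\nu$, and a successful call gives
$$\|\widehat\Sigma(j,k)-\Sigma_x(j,k)\|_F\le\sqrt2\cdot12\epsilon_0\sqrt{2p}=24\epsilon_0\sqrt p .$$
There are at most $\ell^2$ calls. A union bound and Lemma 1 finish the proof. □

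When the parameters come from a finite grammar, the frequency condition holds automatically for most sentences.

**Corollary 1.** *Suppose every sentence satisfies Assumptions 1 and 2, with length at most $n$ and depth at most $h$. Suppose that, up to transposition, all matrices $A_e$, $O_j$ and $\Sigma_x(j,j)$ belong to one unknown list of $R\ge2$ matrices. There is a constant $C'$, depending only on $a,b,\kappa$ and a bound on $p/m$, such that*
$$m\ge e^{C'h}\log^q(nR/\delta)\qquad\text{and}\qquad N\ge m\,(nR^h/\delta)^{C'}$$
*suffice to recover the exact tree of a fresh random sentence with probability at least $1-\delta$. This holds for every distribution over such trees and matrix assignments.*

*Proof.* Take $L'=O(h)$ with $b^{L'-1}\le\epsilon_0^2/24$. Divide the triples $(x,j,k)$ into classes as follows.

- Triples with $j=k$ are classified by $\Sigma_x(j,j)$.
- Other paths with at most $L'$ edges are classified by their sequence of matrices.
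- All longer paths form one class.

There are at most $n_c=(2R)^{L'+1}$ classes. Two covariances in the same class are within $2b^{L'-1}\sqrt m\le\gamma$ of each other.

Put $\nu=\delta/(2n^2n_c)$. If a uniform pair of a random sentence falls in a given class with probability less than $\nu$, then the sentence contains a pair of that class with probability at most $n^2\nu$. Hence $\Pr(\nu_x(\gamma)<\nu)\le\delta/2$. Apply Theorem 1 with $\eta=1$ and failure probability $\delta/2$. □

Since $h\le\log_2n$, both bounds are polynomial in $n$ for every fixed $R$.

Exponential dependence of $m$ on $h$ cannot be avoided in general. If all matrices are multiples of the identity, a sentence consists of $m$ independent samples of a scalar Gaussian tree. For balanced trees with a common edge correlation, a corpus with $\nu\ge\ell^{-2}$ can be simulated without knowing the leaf labeling. When that correlation is below $1/\sqrt2$, recovery requires $\ell^{\Omega(1)}$ scalar samples (Mossel et al., 2013, Theorem 2).

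We next show that the dependence of $m$ on $\nu$ is optimal in the Gaussian case.

**Theorem 2.** *Consider Gaussian populations of four-word sentences with projective trees, satisfying Assumptions 1 and 2 with $p=m$, $a=1/6$, $b=1/2$ and $h=1$, and with $\nu_x(0)\ge\nu$ for every $x$. Parsers see only words. There is an absolute constant $C$ with the following properties.*

1. *If $m\le C^{-1}\log(1/\nu)$, there is such a population on which every parser errs with probability at least $\frac12-C/\sqrt m$, even if it knows the population.*
2. *For every $m$, $N$, $\nu\le1/32$ and every parser, there is such a population on which it errs with probability at least $\frac12-C/\sqrt m-32N\nu$.*

*Proof.* For $u\in\{12|34,\,14|23\}$, take the scalar Gaussian tree with unit variances and all five edge correlations equal to $1/2$. Let $y_1,\dots,y_4\in\mathbb R^m$ collect $m$ independent draws of its leaves. A *parameter* consists of numbers $s_j\in[0,1]$ and orthogonal matrices $U_j$, and defines $w_j=e^{-s_j}U_jy_j$. The assumptions hold with $O_j=e^{-s_j}U_j/2$ and $A_e=I/2$.

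Draw the $s_j$ uniformly and the $U_j$ from Haar measure, all independently. Let $F_u$ be the resulting law of the words. Given $y$, the directions of the words are independent and uniform, and $\log|w_j|$ is independently uniform on the unit interval ending at $\log|y_j|$. Replacing every $|y_j|$ by $\sqrt m$ gives a law that does not depend on $u$. This replacement costs total variation at most
$$\sum_j\mathbb E\min\big\{1,\big|\log(|y_j|/\sqrt m)\big|\big\}\le C/\sqrt m .$$
So the two laws $F_u$ are within $C/\sqrt m$ of each other.

Now draw $n_0$ independent parameters for each tree, and let $x$ be uniform over the resulting $2n_0$ descriptors. Then $\nu_x(0)\ge1/(32n_0)$.

For part 1, every conditional covariance of the sentence has eigenvalues in $[3/(4e^2),4]$. Each conditional density is therefore at most $C_1^m\varphi$, where $\varphi$ is the density of $N(0,4I_{4m})$ and $C_1=(16e^2/3)^2$. The average of the $n_0$ densities for tree $u$ has the density of $F_u$ as its pointwise mean, and standard deviation at most $C_1^m\varphi/\sqrt{n_0}$. Its expected $L^1$ distance from $F_u$ is thus at most $C_1^m/\sqrt{n_0}$.

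Take $n_0=\lceil mC_1^{2m}\rceil$, so that $32n_0\le e^{Cm}\le1/\nu$. For some choice of the parameters, the laws of the words under the two equally likely trees are within $C/\sqrt m$. This proves part 1.

For part 2, take $n_0=\lfloor1/(32\nu)\rfloor$. The test descriptor occurs in the corpus with probability at most $N/(2n_0)\le32N\nu$. Replacing its parameter by a fresh draw changes the joint law of the corpus, test tree and test words by at most this amount. After the replacement, the test sentence is independent of the corpus and has law $F_u$ given its tree. The claimed bound thus holds on average over the population, and hence for some population. □

The best exponent of $1/\nu$ in the corpus size therefore lies between $1$ and $2+\eta$. We do not determine it.

## 3 Lemma Proofs

We prove Lemma 2 in three stages. Lemma 3 shows that one query represents $S$ accurately against almost every component. Lemma 4 computes the effect of the kernel on each such component. Lemma 5 shows that the iterations make progress.

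The constants $C,c$ in these three lemmas do not depend on $C_0$, which we choose large relative to all of them. The definitions give
$$\beta^{-6/\eta}\le\alpha\le\beta^{-1},\qquad \alpha^{t}\le\nu,\qquad \beta^{4t}\le\beta^{12}\nu^{-\eta}. \tag{3}$$
Put $J=t\log(\beta/\alpha)+\log(4/\delta)$. Then
$$t\le J\le(21/\eta)\log\beta+2\log(1/\nu)+\log(4/\delta).$$
Choosing the constant in Lemma 2 after $C_0$, its dimension hypothesis implies
$$d^{1/q}\ge\alpha^{-3}J. \tag{4}$$

Call $\omega$ *typical* if $|\langle vv^\top-S,S_\omega\rangle|\le\tau/100$. In the general case, require also that $\|B_\omega^\top v\|_\infty\le d^{1/10}$. This definition does not involve $M$, which is why the same query can be reused in every iteration.

**Lemma 3.** *With probability at least $1-\delta/2$ over $v$, we have $|v|^2\le2d$ and the atypical components have mass at most $(\alpha/\beta)^t$.*

*Proof.* By Utility Lemma 1, a fixed component is atypical with probability at most $2e^{-c\alpha^2d}$, plus $2de^{-cd^{1/5}}$ in the general case. By (4), the total is at most $e^{-J}=(\alpha/\beta)^t\delta/4$. Average over $\pi$ and apply Markov's inequality. Utility Lemma 1 also gives $\Pr(|v|^2>2d)\le2e^{-cd}\le\delta/4$. □

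Fix such a $v$ from now on. For $M\in\mathcal C$ and a component $\omega$, write
$$\rho=\langle vv^\top-M,S_\omega\rangle,\qquad P_r=\mathbb E_\omega K_r(y),\qquad Q_r=\mathbb E_\omega[K_r(y)yy^\top].$$
Note that $|\rho|\le2d$.

**Lemma 4.** *For every typical $\omega$ and every $M\in\mathcal C$, the following hold.*

*(a) If $|\rho|\ge\tau$, then $P_t\ge(|\rho|/2)^t$ and*
$$\max\{|P_t-\rho P_{t-1}|,\ \|Q_{t-1}-P_{t-1}S_\omega\|_*\}\le\tau|P_{t-1}|/100 .$$

*(b) If $|\rho|<\tau$, then $|P_t|\le(2\tau)^t$ and $\|Q_{t-1}\|_*\le2d(2\tau)^{t-1}$.*

*Proof.* **Case 1: Gaussian components.** Put
$$\theta=s^2/2,\qquad W=S_\omega^{1/2}MS_\omega^{1/2},\qquad V=S_\omega^{1/2}(I+2\theta W)^{-1}S_\omega^{1/2}.$$
Tilting $N(0,S_\omega)$ by $\exp(sv^\top y-\theta y^\top My)$ gives $N(sVv,V)$. Since $y$ is symmetric, integrating (2) for small $s$ yields
$$G(\theta):=\sum_rP_r\frac{\theta^r}{r!}=\det(I+2\theta W)^{-1/2}e^{\theta v^\top Vv},$$
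$$\sum_rQ_r\frac{\theta^r}{r!}=G(\theta)\,(V+2\theta Vvv^\top V).$$

The coefficient of $\theta^l$ in $G'/G$ is
$$(-2)^l\big[(l+1)\,v^\top S_\omega^{1/2}W^lS_\omega^{1/2}v-\operatorname{tr}W^{l+1}\big].$$
It equals $\rho$ for $l=0$. For $l\ge1$, its absolute value is at most $2^l(2l+3)d\le10^ld$. Likewise $V+2\theta Vvv^\top V$ has constant term $S_\omega$, and its $l$th coefficient has nuclear norm at most $2^l(2l+1)d\le10^ld$. Comparing coefficients gives, for $0\le r<t$,
$$\max\{|P_{r+1}-\rho P_r|,\ \|Q_r-P_rS_\omega\|_*\}\le d\sum_{l=1}^r(10t)^l|P_{r-l}|. \tag{5}$$
By (4), $\tau^2\ge4000td$. Since $\tau\le d$, this also gives $20t/\tau\le1/2$.

Suppose $|\rho|\ge\tau$. Starting from $P_0=1$, assume inductively that $|P_i|\ge(|\rho|/2)|P_{i-1}|$ for $1\le i\le r$. The right side of (5) is then at most
$$d|P_r|\sum_{l\ge1}(20t/\tau)^l\le\frac{40td}{\tau}|P_r|\le\frac{\tau|P_r|}{100}.$$
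Thus $P_{r+1}$ has the sign of $\rho P_r$ and at least half its magnitude. This continues the induction. Since $t$ is even, (a) follows.

Suppose $|\rho|<\tau$. If $|P_i|\le(2\tau)^i$ for $i\le r$, the right side of (5) is at most $\tau(2\tau)^r/100$. Hence $|P_{r+1}|\le(2\tau)^{r+1}$ and $\|Q_r\|_*\le2d(2\tau)^r$. This proves (b).

**Case 2: general components.** Put $\bar\rho=\max(|\rho|,\tau)$. We show that for $r\in\{t-1,t\}$,
$$|P_r-\rho^r|\le\alpha^2\bar\rho^{\,r},\qquad\|Q_r-\rho^rS_\omega\|_*\le\alpha^2d\,\bar\rho^{\,r}. \tag{6}$$
This gives (b) and the first claim of (a) directly. If $|\rho|\ge\tau$, it also bounds both differences in (a) by $4\alpha^2d|\rho|^{t-1}\le8\alpha\tau|P_{t-1}|$, which suffices.

Let $z\sim N(0,M)$ be independent of $y$, and put $\zeta=v+\mathrm iz$. By Utility Lemma 2, $K_r=\mathbb E_zF_r$, where $F_r=(\zeta^\top y)^{2r}/(2r-1)!!$. Write $B=B_\omega$, with columns $B_i$, and set $\lambda=B^\top\zeta$. Then
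$$\sum_i\lambda_i^2-\rho=\langle M-zz^\top,S_\omega\rangle+2\mathrm i\,v^\top S_\omega z .$$
Call $z$ *good* if this quantity has modulus at most $d^{3/5}$, $|z|^2\le2d$, and $\|B^\top z\|_\infty\le d^{1/10}$. The variable $v^\top S_\omega z$ is Gaussian with variance at most $2d$. Together with Utility Lemma 1 and (4), this shows that $z$ is bad with probability at most $Cde^{-cd^{1/5}}\le e^{-8J}$.

By Cauchy–Schwarz and Utility Lemma 2, bad $z$ contribute at most $e^{-4J}(Cd)^r\le\alpha^3\tau^r$ to the first error in (6). They contribute at most $e^{-4J}(Cd)^{r+1}\le\alpha^3d\tau^r$ to the second.

Fix a good $z$, and let $s$ range over the complex circle $|s|^2=2r/\bar\rho$. We have $|\lambda|^2\le4d$ and $\|\lambda\|_\infty\le2d^{1/10}$, while (4) gives $d^{2/5}\ge\alpha^{-6}t^2$. Therefore
$$|s|^2|\lambda|^2\le8t/\alpha,\qquad \max_i|s\lambda_i|\le\alpha^5t^{-3/2},\qquad |s|^2d^{3/5}\le2\alpha^5/t. \tag{7}$$
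The functions $\Psi_i(s)=\log\mathbb Ee^{s\xi_i}$ are analytic on a disc of radius $c$, where they satisfy $|\Psi_i'''|\le C$. Also $\Psi_i(0)=\Psi_i'(0)=0$ and $\Psi_i''(0)=1$. Taylor's theorem and (7) give
$$\Phi(s):=\mathbb E_\omega e^{s\zeta^\top y}=\exp\sum_i\Psi_i(s\lambda_i)=e^{s^2\rho/2}\big(1+O(\alpha^4/\sqrt t)\big).$$
Let $\mu=\sum_i\Psi_i'(s\lambda_i)B_i$. By independence of the $\xi_i$,
$$\mathbb E_\omega[e^{s\zeta^\top y}yy^\top]=\Phi(s)\Big(S_\omega+\mu\mu^\top+\sum_i(\Psi_i''(s\lambda_i)-1)B_iB_i^\top\Big).$$
The matrix $B$ has operator norm at most $1$, and $\sum_i|B_i|^2\le d$. So the last two terms in parentheses have total nuclear norm at most $Ct/\alpha+Cd\alpha^5t^{-3/2}\le Cd\alpha^4/\sqrt t$.

We obtain $\mathbb E_\omega F_r$ and $\mathbb E_\omega[F_ryy^\top]$ by taking the coefficient of $s^{2r}$ in these two functions and multiplying by $2^rr!$. The main terms give $\rho^r$ and $\rho^rS_\omega$. On the circle, $|e^{s^2\rho/2}|\le e^r$. Cauchy's estimate thus bounds the scalar error by
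$$2^rr!\Big(\frac{\bar\rho}{2r}\Big)^re^r\,\frac{C\alpha^4}{\sqrt t}\le C\alpha^4\bar\rho^{\,r},$$
where we used $r!(e/r)^r\le e\sqrt r$. In the same way, it bounds the matrix error by $C\alpha^4d\bar\rho^{\,r}$. Averaging over $z$ proves (6). □

Call an iteration *accurate* if
$$|\widehat P-\mathbb E_\pi P_t|\le\tau^t\qquad\text{and}\qquad\|\widehat Q-\mathbb E_\pi Q_{t-1}\|_*\le\tau^t .$$

**Lemma 5.** *Suppose the hint is valid and the iteration is accurate. Let $X=S-M$ before the iteration, and let $X^+$ be its value afterwards. A repair or smoothing step satisfies*
$$\|X^+\|_F^2\le\|X\|_F^2-\alpha^2d/2 .$$
*A shrinking step satisfies*
$$\|X^+\|_F^2\le(1-\alpha)\|X\|_F^2+12\alpha\epsilon^2d .$$

*Proof.* Let $\mathcal G$ be the set of typical components with $|\rho|\ge\tau$, and put $Z=\mathbb E_\pi[P_t1_{\mathcal G}]$. By Lemma 3 and Utility Lemma 2, atypical components contribute at most $(\alpha/\beta)^t(Cd)^t\le\tau^t$ to $\mathbb E_\pi P_t$, and the same amount in nuclear norm to $\mathbb E_\pi Q_{t-1}$. Lemma 4(b) bounds the contribution of the other components outside $\mathcal G$. Since $2d(2\tau)^{t-1}=H/1000$, we obtain
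$$|\widehat P-Z|\le H/500,\qquad\|\widehat Q-\mathbb E_\pi[Q_{t-1}1_{\mathcal G}]\|_*\le H/500. \tag{8}$$

**Case 1: repair.** Validity of the hint gives $\|\mathcal DX\|_F\ge2\epsilon^2\sqrt d$. The update replaces this part of the error by $\mathcal DS-D$, and $\Pi$ does not increase distance to $S$. The squared error falls by at least $3\epsilon^4d\ge\alpha^2d/2$.

**Case 2: smoothing.** Here $\widehat P\ge H$, so $Z/\widehat P\in[0.998,1.002]$. On $\mathcal G$, typicality gives $|\langle X,S_\omega\rangle-\rho|\le\tau/100$. Lemma 4(a) then gives
$$\tau|P_{t-1}|\le P_t/0.99,\qquad P_{t-1}\langle X,S_\omega\rangle\ge P_t-0.02\,\tau|P_{t-1}|\ge0.979P_t .$$
Put $Y=\tau\widehat Q/\widehat P$ and $Y_0=(\tau/\widehat P)\,\mathbb E_\pi[P_{t-1}S_\omega1_{\mathcal G}]$. The preceding inequalities, Lemma 4(a) and (8) imply
$$\|Y_0\|_F\le1.02\sqrt d,\qquad\langle X,Y_0\rangle\ge0.97\tau,\qquad\|Y-Y_0\|_*\le0.02\tau .$$
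By Utility Lemma 3,
$$\|X^+\|_F^2\le\|X-\alpha Y_0\|_F^2+0.04\alpha\tau\le\|X\|_F^2-(1.94-1.05-0.04)\alpha^2d .$$

**Case 3: shrinking.** Here $\widehat P<H$, so (8) and the definition of $\alpha$ give
$$Z\le2H=2000\,\nu\,(2\epsilon^2d/C_0)^t .$$
By Lemma 3 and (3), typical neighbors have mass at least $\nu/2$. If all of them had $|\rho|>\epsilon^2d/2$, they would belong to $\mathcal G$, and Lemma 4(a) would give $Z\ge(\nu/2)(\epsilon^2d/4)^t$. For large $C_0$ this is a contradiction. Hence some typical neighbor $\omega$ has $|\rho|\le\epsilon^2d/2$, and so $|\langle X,S_\omega\rangle|\le\epsilon^2d$.

The repair rule did not apply, so $\|\mathcal DX\|_F\le4\epsilon^2\sqrt d$. Using $\|S-S_\omega\|_F\le\sqrt d$, we get
$$\begin{aligned}\langle X,S\rangle&=\langle X,S_\omega\rangle+\langle\mathcal DX,S-S_\omega\rangle+\langle X,(\mathrm{Id}-\mathcal D)(S-S_\omega)\rangle\\&\le5\epsilon^2d+\epsilon\sqrt d\,\|X\|_F\le5.5\epsilon^2d+\tfrac12\|X\|_F^2 .\end{aligned}$$
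Thus $\langle X,M\rangle\le5.5\epsilon^2d-\frac12\|X\|_F^2$. Now expand $\|X^+\|_F^2=\|X+\alpha M\|_F^2$, and use $\|M\|_F^2\le d$ and $\alpha\le\epsilon^2$. □

*Proof of Lemma 2.* Condition on a query satisfying Lemma 3 and on a valid hint. Each batch is independent of the current $M$. By Utility Lemma 2, both $K_t(y)$ and $\|K_{t-1}(y)yy^\top\|_F$ have second moment at most $(Cd)^{2t}$. Chebyshev's inequality and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ show that an iteration is inaccurate with probability at most
$$\frac{2d(Cd)^{2t}}{N_0\tau^{2t}}\le\frac1{4T}.$$
So all iterations of a run are accurate with probability at least $3/4$.

Consider such a run. Initially $\|X\|_F^2\le d$. By Lemma 5, the squared error falls by at least $\alpha^2d/2$ whenever it exceeds $16\epsilon^2d$. Once it is at most $16\epsilon^2d$, it stays so. After $T$ iterations, therefore, $\|X\|_F\le4\epsilon\sqrt d$.

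The runs are conditionally independent. By Hoeffding's inequality, more than half of them achieve this bound with probability at least $1-\delta/2$. Any one of those is then eligible to be returned. Every eligible result is within $8\epsilon\sqrt d$ of one of them, and hence within $12\epsilon\sqrt d$ of $S$.

Finally, (3) gives
$$(\beta/\alpha)^{2t}=\alpha^{-2}\nu^{-2}\beta^{4t}\le\beta^{12}\alpha^{-2}\nu^{-2-\eta}.$$
Together with $\alpha\ge\beta^{-6/\eta}$, this yields the sample bound. Each sample costs $O(d^2+t)=O(d^2)$ operations. The cost of the projections is absorbed because $N_0\ge d$. □

## Helper Lemmas

**Utility Lemma 1.** *Let $v$ be drawn from a component with covariance $S$. For $A\in\mathcal C$ and $0<s\le d$,*
$$\Pr(|\langle vv^\top-S,A\rangle|>s)\le2e^{-cs^2/d}.$$
*If $BB^\top\in\mathcal C$ and $s\ge C$, then $\Pr(\|B^\top v\|_\infty>s)\le2de^{-cs^2}$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
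$$\Pr(|\xi^\top E\xi-\operatorname{tr}E|>s)\le2\exp\big(-c\min\{s^2/\|E\|_F^2,\ s/\|E\|_{\rm op}\}\big).$$
Write $v=B_0\xi$ and take $E=B_0^\top AB_0$. This matrix has operator norm at most $1$ and rank at most $d$, which proves the first bound.

For the second, each nonzero column $B_i$ of $B$ has $|B_i|\le1$. When $cs^2\ge1$,
$$\Pr(|B_i^\top v|>s)\le2e^{-cs^2/|B_i|^2}\le2|B_i|^2e^{-cs^2}.$$
Sum over $i$ and use $\sum_i|B_i|^2\le d$. □

**Utility Lemma 2.** *Let $|v|^2\le2d$, $M\in\mathcal C$ and $1\le r\le d$. Draw $y$ from any component and $z\sim N(0,M)$ independently. Put $\zeta=v+\mathrm iz$ and $F_r=(\zeta^\top y)^{2r}/(2r-1)!!$. Then $K_r(y)=\mathbb E_zF_r$, and*
$$\mathbb E|F_r|^2\le(Cd)^{2r},\qquad\mathbb E\big[|F_r|^2|y|^4\big]\le(Cd)^{2r+2}.$$
*The same bounds hold with $K_r$ in place of $F_r$.*

*Proof.* The left side of (2) equals $\mathbb E_z\cosh(s\zeta^\top y)$, which gives the identity. Sub-Gaussian moment bounds give
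$$\mathbb E_y|\zeta^\top y|^{8r}\le(Cr|\zeta|^2)^{4r},\qquad\mathbb E|y|^8\le(Cd)^4 .$$
Since $r\le d$, the moments of a chi-square variable give $\mathbb E|\zeta|^{8r}\le(Cd)^{4r}$. As $(2r-1)!!\ge(r/e)^r$, it follows that $\mathbb E|F_r|^4\le(Cd)^{4r}$. Cauchy–Schwarz gives both bounds, and Jensen's inequality transfers them to $K_r$. □

**Utility Lemma 3.** *For symmetric matrices $A,E$ and any $S\in\mathcal C$,*
$$\|\Pi(A+E)-S\|_F^2\le\|A-S\|_F^2+2\|E\|_* .$$

*Proof.* Let $U=\Pi(A+E)-S$. It has operator norm at most $1$. The optimality condition for projection onto a convex set gives
$$\|U\|_F^2\le\langle A-S+E,U\rangle\le\tfrac12\|A-S\|_F^2+\tfrac12\|U\|_F^2+\|E\|_* .$$
Rearranging proves the claim. □
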